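# The Exact Sure Screening Boundary for the Variance of a Lipschitz Regression Function

Claude

*Autonomous unpublished manuscript*

## Abstract

This article determines, constant included, how large the variance of a marginal regression function must be for a predictor to survive screening. The result covers every dimension $p\to\infty$ with $\log p=o(n)$, when $p^{o(1)}$ predictors are active or retained. We assume Lipschitz marginal regression functions and a bounded sixth central moment of the response. The marginal densities and conditional second moments must be equicontinuous and bounded away from zero and infinity on $[0,1]$. The predictors may be arbitrarily dependent. The boundary is given by a single formula involving the capacity of a Gaussian white noise channel with slope-limited inputs. Above it, a thresholding rule that knows the constants of the model recovers the active set exactly, with probability tending to one. Below it, every procedure loses an active predictor with worst-case probability tending to one.

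**Keywords:** Sure Independence Screening, Nonparametric Regression, Ultrahigh-Dimensional Data, Exact Minimax Boundary, Channel Capacity

## 1. Introduction

In genomic and financial studies the number $p$ of candidate predictors can be exponential in a power of the sample size $n$. The analysis then usually starts by discarding most of them. A predictor discarded at this stage is lost for good, so it matters how weak an effect can be and still be retained.

Fan and Lv [1] introduced screening by marginal correlation. Fan, Feng and Song [2] replaced correlations by spline fits, and Li, Zhong and Zhu [3] by distance correlations. Song and Akritas [4] proposed RV-SIS, which estimates $\sigma_k^2=\operatorname{var}E(Y\mid X_k)$. Their Theorem 2 assumes Lipschitz regression functions and exponential moments. It separates signals $\sigma_k^2\ge cn^{-\kappa}$ from zero when $\kappa<2/5$ and $\log p=o(n^{(4-10\kappa)/15})$.

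Sharper results exist in Gaussian models. For one active variable and Sobolev smoothness one, Comminges and Dalalyan [5] found the optimal order $(\log p/n^2)^{2/5}+\log p/n$. Related testing rates are given by Kotekal and Gao [6] and Kim [7]. Closest to our work, Ingster and Stepanova [8] and Butucea and Stepanova [9] obtained exact selection constants for additive signals in white noise, building on the sharp testing theory of Ermakov [10]. They allow polynomially many active components in $p$. Their function classes are ellipsoids, however, and for smoothness one they require $\log p=o(n^{1/3})$.

We find the exact boundary for the Lipschitz model of [4] throughout the range $\log p=o(n)$. The design is unknown, and the errors may be non-Gaussian and heteroscedastic. The main step concerns the critical dimension $\log p\asymp n^{1/3}$. There the signal-to-noise ratio on a smoothing window tends to neither zero nor infinity, and we replace the usual quadratic statistic by one derived from a channel capacity problem. The exact constant requires regularity of the conditional second moments, which [4] does not assume. Without that regularity, and with an exponential moment, we still reach every $\kappa<4/5$ (Corollary 1).

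Several tools are borrowed. Sharp testing by U-statistics under random design follows Ingster and Sapatinas [11], and the mixture lower bounds follow Ingster's method [12]. Lemma 2 starts from the Kuhn–Tucker condition for capacity [13], a form of which underlies the growth-optimal tests of Grünwald, de Heide and Koolen [14].

## 2. Nonparametric Independence Screening at the Exact Boundary

### 2.1. Preliminaries

Let $(\boldsymbol X_i,Y_i)$, $i\le n$, be independent copies of $(\boldsymbol X,Y)$, where $\boldsymbol X\in[0,1]^p$. Let $f_k$ be the density of $X_k$, let $\mu=EY$, and put
$$m_k(x)=E(Y\mid X_k=x),\qquad v_k(x)=E\{(Y-\mu)^2\mid X_k=x\},\qquad \sigma_k^2=\operatorname{var}m_k(X_k).$$
The active set is $\mathcal D=\{k:\sigma_k^2>0\}$. We write $\|\cdot\|$ for $L^2$ norms, $[z]_B$ for $z$ truncated to $[-B,B]$, and
$$t=\log p,\qquad r=(t/n^2)^{2/5}+t/n,\qquad \lambda_n=t/(nr).$$

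An *input* of length $T$ is a random function $G$ on $[0,T]$ with finitely many values, each 1-Lipschitz and zero at both endpoints. Its output is $d\mathsf Y=G\,dx+d\mathsf W$, where $\mathsf W$ is an independent Brownian motion. Let $P_g$ be the law of the output when $G=g$, so that $\Lambda_g=dP_g/dP_0=\exp(\int g\,d\mathsf Y-\|g\|^2/2)$.

Let $I(G)$ be the mutual information between $G$ and $\mathsf Y$. The Kullback–Leibler divergence of the output law from $P_0$ is $D(G)=\frac12E\|G\|^2-I(G)$. Taking suprema over inputs of all lengths, define the capacity
$$\operatorname{Cap}(P)=\sup\{I(G)/T:E\|G\|^2\le PT\}$$
and, for $0\le\lambda<1$,
$$\Psi(\lambda)=\sup_{P\ge0}\Big\{\operatorname{Cap}(P)-\frac{1-\lambda}2P\Big\}=\sup_G\frac1T\Big\{\frac\lambda2E\|G\|^2-D(G)\Big\}.\tag{1}$$
For a density $f$ and a positive function $v$, put $\nu=(nL^2f/v)^{1/3}$, where $L$ is the Lipschitz bound on the $m_k$. The screening boundary will be
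$$\boxed{\ \rho_n(f,v)=\inf_{0<\lambda<1/\max v}\ \frac{2}{n\lambda}\Big\{\log p+\int_0^1\Psi(\lambda v(x))\,\nu(x)\,dx\Big\}.\ }\tag{2}$$

A *kernel* will mean a continuous positive semidefinite function $K$ on $[0,T]^2$. With the supremum taken over all 1-Lipschitz $g$ on $[0,T]$, set
$$\beta(K)=\sup_g\{\|g\|^2-\langle g,Kg\rangle\},\qquad \Upsilon(K)=\{\beta(K)+\tfrac12\|K\|^2\}/T.$$
Let $\psi$ be the infimum of $\Upsilon(K)$ over integers $T$ and kernels of finite rank.

### 2.2. Thresholding Rule

We distinguish **Case I**, where $t=o(n^{1/3})$, from **Case II**, where $\delta n^{1/3}\le t=o(n)$ for a fixed $\delta>0$. Fix $\varepsilon\in(0,1]$. The constants $J,T,\eta,H$ below do not depend on $n$ and are chosen in Appendix A3. The rule has five steps.

**1. Pilot estimates.** Put $n_0=\lceil nr^{1/10}\rceil$, $B=r^{-1/5}$ and $M=\lceil\log(1/r)\rceil$. From the first $n_0$ observations compute the median $\hat\mu$ of $\lceil n^{1/10}\rceil$ group means, and set $\xi_i=[Y_i-\hat\mu]_B$. From the next $n_0$ compute the histogram $\hat f_k$ on $M$ equal bins and the binwise average $\hat v_k$ of $\xi_i^2$. Truncate both to $[1/\Gamma,\Gamma]$, with $\Gamma$ as in (C1) below.

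The remaining steps use the next $N$ observations, where $N$ is an independent Poisson variable with mean $n-3n_0$. If $N>n-2n_0$, return the empty set.

**2. Rescaling.** Fix $k$ and omit it from the notation. Call $\lambda\in\{j\lambda_n/J:1\le j\le J^2\}$ *admissible* if $\lambda\max\hat v\le1-1/J$. For such $\lambda$, put $\gamma=\lambda\hat v$ in Case I and $\gamma=1$ in Case II. Define
$$\hat h=\Big(\frac{\gamma\hat v}{nL^2\hat f}\Big)^{1/3},\qquad y(x)=\int_0^x\frac{du}{\hat h(u)},\qquad y_i=y(X_{ki}),\qquad \zeta_i=\frac{L\hat h(X_{ki})\,\xi_i}{\hat v(X_{ki})}.$$
For an offset $q\in\{0,\dots,T-1\}$, the *blocks* are the intervals $[q+jT,q+(j+1)T)$ contained in $[0,y(1)]$. Each is identified with $[0,T]$ by translation. Let $\lambda_b$ and $\gamma_b$ be the values of $\lambda\hat v$ and $\gamma$ at the left end of block $b$, and put $Z_b(\varphi)=\sum_{y_i\in b}\varphi(y_i)\zeta_i$.

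**3. Score in Case I.** Take offset zero and a finite-rank kernel with $\Upsilon(K)\le(1+\varepsilon/4)\psi$. Set
$$S_k(\lambda)=\sum_b\Big\{\frac12\sum_{i\ne j:\ y_i,y_j\in b}K(y_i,y_j)\zeta_i\zeta_j-\frac14\gamma_b^2\|K\|^2\Big\}.$$

**4. Score in Case II.** Put $R=2/\eta^2$. Consider the 1-Lipschitz functions on $[0,T]$ that vanish at both ends and satisfy $\|g\|^2\le RT$. Let $\mathcal F$ be a finite subset that is a 1-net for them in $L^2$. Let $\pi_a$ be the law on $\mathcal F$ that maximizes $\frac a2E\|G\|^2-D(G)$.

Divide each block into $T$ unit *cells*, and let $Z_j$ be the sum of the $\zeta_i$ in cell $j$. With $a_n=n^{1/3}r^{1/4}$, set
$$F_b=\Big[\log\sum_{g\in\mathcal F}\pi_{\lambda_b}(g)\,e^{Z_b(g)-\|g\|^2/2}\Big]_H,$$
$$U_b=\sum_{j\subset b}\ \max_{a\in\mathbb Z,\ |a|\le a_n}\Big\{aZ_j-\frac{1+\eta}2a^2-|a|-1\Big\},$$
$$S_k(\lambda)=\max_q\sum_b\max(F_b,U_b).$$

**5. Selection.** Return
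$$\hat{\mathcal D}=\{k:S_k(\lambda)>(1+\varepsilon/8)t\text{ for some admissible }\lambda\}.\tag{3}$$

### 2.3. Sure Screening Properties

Fix $L>0$, $\Gamma\ge1$ and a modulus of continuity $\omega$. We use the following conditions.

**(C1)** All $f_k$ and $v_k$ take values in $[1/\Gamma,\Gamma]$ and have modulus of continuity $\omega$.

**(C2)** $E(Y-\mu)^6\le\Gamma^3$.

**(C3)** Every $m_k$ is $L$-Lipschitz.

**(C4)** $|\mathcal D|=s\ge1$, where $p\to\infty$, $\log p=o(n)$ and $\log s=o(\log p)$.

Condition (C2) is weaker than an exponential moment, and (C3) is the smoothness assumption of [4]. None of the conditions restricts the dependence among the predictors. The last part of (C4) holds whenever $s\le n$ and $\log p$ grows like a power of $n$.

**Theorem 1.** *Assume (C1)–(C4) and either Case I or Case II. The tuning constants can be chosen, depending only on $\varepsilon,L,\Gamma$ and $\delta$, so that the following holds. If $\sigma_k^2\ge(1+\varepsilon)\rho_n(f_k,v_k)$ for all $k\in\mathcal D$, then*
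$$P(\hat{\mathcal D}=\mathcal D)\ge1-p^{-c}-\exp(-cn^{1/10})\qquad\text{for }n\ge n_1,$$
*where $c>0$ and $n_1$ do not depend on the distribution.*

The next theorem shows that the boundary cannot be lowered for any $f$ and $v$, even if many false positives are tolerated.

**Theorem 2.** *Fix a density $f$ and a function $v$ satisfying (C1), and let $d\ge s$ with $\log d=o(\log p)$. Let $\mathcal P_n(a)$ consist of the distributions satisfying (C1)–(C4) with $f_k=f$ and $v_k=v$ for all $k$, and $\sigma_k^2\ge a\rho_n(f,v)$ for $k\in\mathcal D$. Then*
$$\sup_{|\tilde{\mathcal D}|\le d}\ \inf_{P\in\mathcal P_n(a)}P(\mathcal D\subseteq\tilde{\mathcal D})\longrightarrow\begin{cases}1,&a>1,\\0,&0<a<1,\end{cases}$$
*where the supremum is over all procedures, possibly randomized, that retain at most $d$ predictors.*

The assumptions on $v_k$ can be dropped if only exponents are of interest.

**Corollary 1.** *Suppose that the $f_k$ satisfy (C1), that (C3) holds, and that $Ee^{c_0|Y|}$ is bounded for some $c_0>0$. Let $0<\kappa<4/5$ and $\min_{k\in\mathcal D}\sigma_k^2\ge cn^{-\kappa}$. If $\log p=O(n^a)$ with $0<a<\min(2-5\kappa/2,\,1-\kappa)$, then some procedure recovers $\mathcal D$ with probability tending to one.*

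## 3. Evaluation of the Boundary

**Proposition 1.** *Let $t\to\infty$ and $t=o(n)$, and put $\mathcal I=\int f^{1/3}v^{4/3}$. The following hold uniformly under (C1).*

1. *We have $\rho_n\asymp r$.*

2. *If $t=o(n^{1/3})$, then*
$$\rho_n\sim5(\psi/3)^{3/5}L^{2/5}\mathcal I^{3/5}(t/n^2)^{2/5},\qquad 1.35<5(\psi/3)^{3/5}<1.42.$$

3. *If $t/n^{1/3}\to\infty$, then $\rho_n\sim2(\max v)\,t/n$.*

4. *If $v$ is constant and $\bar\nu=\int\nu$, then $\rho_n$ is the unique solution of*
$$\frac{n\rho}{2v}=\log p+\bar\nu\operatorname{Cap}\Big(\frac{n\rho}{v\bar\nu}\Big).$$

In part 4, the left side is the information that would be available if the regression function were known. It has to pay for locating the predictor and for learning the function. The two costs are comparable when $\log p\asymp n^{1/3}$. Parts 2 and 3 show how the role of heteroscedasticity changes at this dimension: an integral of $v$ governs the boundary below it, and the maximum of $v$ governs it above.

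## 4. Discussion

Under (C1)–(C4), Theorems 1 and 2 turn the sufficient condition of [4] into a condition that is necessary and sufficient up to a factor $1+o(1)$. They also show that retaining $p^{o(1)}$ extra predictors does not lower the signal strength required.

The rule (3) is designed for asymptotic exactness. It uses $L$ and $\Gamma$, its tuning constants may be large, and we make no claim about its behavior in small samples. The function $\Psi$ is characterized by (1), but we have no closed form for it. Active sets whose size is a positive power of $p$ are not covered by the exact boundary.

## Appendix

### A1. Some Lemmas

The letters $c,C$ denote positive constants that do not depend on $n$, $k$ or the distribution. The function $\Psi$ is convex and nondecreasing, with $\Psi(0)=0$. Multiplying an input by an independent random sign does not increase $D$, by convexity. Inputs may therefore be taken symmetric.

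For $w\ge-a$, with $0\le a<1$, we will use
$$(1+w)\log(1+w)\le w+\frac{w^2}{2(1-a)},\qquad(1+w)\log^2(1+w)\le w^2.\tag{4}$$

**Lemma 1.** *Put $\Sigma_G(x,x')=EG(x)G(x')$ and $\Phi(\Sigma)=\operatorname{tr}\Sigma-\frac12\|\Sigma\|^2$. Then $\psi=\sup_G\Phi(\Sigma_G)/T$ and $0.34<\psi<0.366$. Moreover $\Psi(\lambda)\le\lambda^{5/3}/(1-\lambda)$, and $\Psi(\lambda)\sim\frac12\psi\lambda^{5/3}$ as $\lambda\to0$.*

*Proof.* Write $\psi'=\sup_G\Phi(\Sigma_G)/T$ and $a=\lambda^{1/3}$.

*Upper bound on $\Psi$.* Let $K$ have finite rank and eigenvalues $k_j<1/\lambda$. The kernel $K_a=a^{-1}K(\cdot/a,\cdot/a)$ on $[0,aT]^2$ has the same eigenvalues, and $\beta(K_a)=\lambda\beta(K)$.

Cut the domain of an input into intervals of length $aT$, padding the last with zeros. On each interval form $\frac\lambda2\sum_jk_j(z_j^2-1)$, where the $z_j$ are the coefficients of the output in the eigenbasis of $K_a$. Under $P_g$ this variable has mean $\frac\lambda2\langle g,K_ag\rangle$. Under $P_0$ the logarithm of its exponential moment is
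$$\frac12\sum_j\{-\lambda k_j-\log(1-\lambda k_j)\}\le\frac{\lambda^2\|K\|^2}{4(1-\lambda\max k_j)}.$$
Apply the variational inequality $D(G)\ge EV-\log E_0e^V$ to the sum $V$ of these variables. Concatenating independent copies of the input makes the padding negligible. This gives
$$\Psi(\lambda)\le\frac{\lambda^{5/3}\,\Upsilon(K)}{2(1-\lambda\max k_j)}.$$
The choice $T=1$, $K=1$ has $\Upsilon=7/12$ and gives the stated bound. General $K$ gives $\limsup_{\lambda\to0}2\Psi(\lambda)/\lambda^{5/3}\le\psi$.

*Lower bound on $\Psi$.* Let $G$ be symmetric, and let $1+W$ be the likelihood ratio of the output of $aG(\cdot/a)$. Symmetry gives $W\ge-C\lambda$. With $G'$ an independent copy of $G$,
$$E_0W^2=E\cosh(\lambda\langle G,G'\rangle)-1=\tfrac12\lambda^2\|\Sigma_G\|^2+o(\lambda^2).$$
By (4), the divergence is at most $\frac14\lambda^2\|\Sigma_G\|^2+o(\lambda^2)$. Hence $\liminf_{\lambda\to0}2\Psi(\lambda)/\lambda^{5/3}\ge\psi'$.

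*Proof that $\psi\le\psi'$.* Let $T$ be a large integer. Let $\mathcal S$ be the convex hull of the kernels $g\otimes g$, where $g$ is 1-Lipschitz on $[0,T]$ with no endpoint condition. Take $\Sigma=E(g\otimes g)\in\mathcal S$, an event $\mathcal E$ and an interval $\mathcal J$. Projection onto step functions with $l$ equal steps gives
$$E\Big(1_{\mathcal E}\int_{\mathcal J}g^2\Big)\le\sqrt l\,\|\Sigma\|+P(\mathcal E)|\mathcal J|^3/l^2.\tag{5}$$
Taking $l=|\mathcal J|=T$ shows that $\Phi(\Sigma)\ge0$ implies $\|\Sigma\|\le3\sqrt T$ and $\operatorname{tr}\Sigma\le4T$. For fixed $T$, such kernels are uniformly bounded and equi-Lipschitz. A maximizing sequence for $\Phi$ on $\mathcal S$ therefore has a uniform limit point $K$. Differentiating $\Phi$ at $K$ in the direction $g\otimes g-K$ gives
$$\|g\|^2-\langle g,Kg\rangle\le\operatorname{tr}K-\|K\|^2.$$
Thus $T\,\Upsilon(K)\le\sup_{\mathcal S}\Phi$.

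Now take $\Sigma\in\mathcal S$ with $\Phi(\Sigma)\ge0$, and let $\mathcal E=\{\|g\|_\infty>\sqrt T\}$. On $\mathcal E$ we have $\|g\|^2\ge T^{3/2}/3$, so $P(\mathcal E)\le12T^{-1/2}$. Put $\chi(x)=\min\{1,xT^{-3/4},(T-x)T^{-3/4}\}$. Then
$$G=1_{\mathcal E^c}\,\chi g/(1+T^{-1/4})$$
is an input with $\|\Sigma_G\|\le\|\Sigma\|$. Apply (5) to $\mathcal E$ with $l=\lceil T^{7/8}\rceil$, and to the two intervals where $\chi<1$ with $l=\lceil T^{3/4}\rceil$. This gives $\operatorname{tr}\Sigma_G\ge\operatorname{tr}\Sigma-o(T)$.

It follows that $\Upsilon(K)\le\psi'+o(1)$ as $T\to\infty$. Finally, deleting the eigenvalues of $K$ below $u$ and dividing by $1-u$ gives a finite-rank kernel, and multiplies $\Upsilon$ by at most $(1-u)^{-2}$. Hence $\psi\le\psi'$.

*Numerical bounds.* Take eigenfunctions proportional to $\cos(\pi jx/T)$ with eigenvalues $(1-u\pi^2j^2/T^2)_+$, $j\ge0$. Parseval's identity for $g'$ gives $\beta(K)\le uT$. Letting $T\to\infty$ yields $\psi\le u+4/(15\pi\sqrt u)$, which is below $0.366$ at $u=0.12$.

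Conversely, a stationary 1-Lipschitz process with mean zero and covariance $\varsigma$ gives $\Upsilon(K)\ge\varsigma(0)-\frac12\int\varsigma^2$ for every $K$. Use adjacent tents $(u-|x|)_+$ with independent signs and a uniform shift. Then $\varsigma(x)=\frac12u^2B_3(x/u)$, where the centered cubic B-spline satisfies $B_3(0)=2/3$ and $\int B_3^2=151/315$. Hence $\psi\ge u^2/3-151u^5/2520$, which exceeds $0.34$ at $u=1.3$. □

In particular, $\Psi$ is continuous on $[0,1)$. For $g$ on $[0,T]$, let $\|g\|_\partial$ denote its norm on the two end intervals of length $\sqrt T$.

**Lemma 2.** *Fix $\eta>0$ and $R=2/\eta^2$. For all large $T$ there is $H$ with the following property. For every $a\in[0,1)$, the variable $F=[\log\sum_g\pi_a(g)\Lambda_g]_H$ satisfies $E_0e^F\le2$, and*
$$E_gF\ge\frac a2\|g\|^2-\{\Psi(a)+\eta\}T-\frac{2R}\eta\|g\|_\partial^2$$
*for every 1-Lipschitz $g$ with $\|g\|^2\le RT$.*

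*Proof.* Let $F^0$ be the untruncated variable, and put $u(g)=\frac a2\|g\|^2-E_gF^0$. The derivative of $D$ at $\pi_a$ in the direction of the point mass at $g\in\mathcal F$ is $E_gF^0-D(\pi_a)$. Optimality of $\pi_a$ and (1) therefore give $u(g)\le\Psi(a)T$ on $\mathcal F$.

Changing the drift from $g$ to $g'$ changes $F^0$ by at most $\sqrt{RT}\,\|g-g'\|$. Hence $u$ is $2\sqrt{RT}$-Lipschitz on the ball $\|g\|^2\le RT$.

A 1-Lipschitz $g$ in this ball has $\|g\|_\infty=O(T^{1/3})$. Multiply it by $\min\{1,x/\sqrt T,(T-x)/\sqrt T\}$ and divide by $1+\|g\|_\infty/\sqrt T$. The result lies in the set covered by $\mathcal F$, so $g$ is within $\|g\|_\partial+o(\sqrt T)$ of $\mathcal F$. Consequently
$$u(g)\le\Psi(a)T+\frac\eta2T+\frac{2R}\eta\|g\|_\partial^2+o(T).$$
Since $|F^0|\le\max_{\mathcal F}|\log\Lambda_g|$, one value of $H$ makes $E_g|F-F^0|\le1$ for all such $a$ and $g$. Also $E_0e^F\le1+e^{-H}$. □

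**Lemma 3.** *Under (C1), (C2) and (C4), the following hold uniformly in $k$, outside an event of probability at most $p^{-1}+\exp(-n^{1/10}/8)$. Expectations are conditional on the pilot samples.*

*(a) $\hat f_k/f_k\to1$ and $\hat v_k/v_k\to1$ uniformly on $[0,1]$.*

*(b) $E(\xi\mid X_k=x)=m_k(x)-\mu+e_k(x)$, with $\|e_k\|^2=o(r)$.*

*(c) $\bar v_k(x)=E(\xi^2\mid X_k=x)$ satisfies $\bar v_k\le v_k+o(1)$ and $\int|\bar v_k-v_k|=o(1/M)$.*

*Proof.* The median of $l$ group means has squared error at most $Cl\operatorname{var}(Y)/n_0$ with probability at least $1-e^{-l/8}$ [15]. Since $r\ge n^{-4/5}$, we have $n_0r\ge n^{3/25}$. Hence $(\hat\mu-\mu)^2=o(r)$ on this event. Next,
$$|\xi-(Y-\mu)|\le|\hat\mu-\mu|+|Y-\mu|1\{|Y-\mu|>B\},\qquad|\xi|\le|Y-\mu|+|\hat\mu-\mu|.$$
The conditional Cauchy–Schwarz inequality gives
$$\|e_k\|^2\le o(r)+CP(|Y-\mu|>B)\le o(r)+CB^{-6}=o(r).$$
The same two inequalities give $E|\xi^2-(Y-\mu)^2|\le C(\sqrt r+B^{-4})$, and (c) follows.

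For each bin, the variables $M1_{\rm bin}$ and $M1_{\rm bin}\xi^2$ lie in $[0,MB^2]$ and have bounded means. By Bernstein's inequality, their averages deviate by more than $1/M$ with probability at most
$$2\exp\{-cn_0/(M^3B^2)\}\le2\exp(-ctr^{-1/2}/M^3).$$
A union bound over the $pM$ bins, together with (c) and equicontinuity, proves (a). □

### A2. Proof of Proposition 1

Let $\varrho(\lambda)$ be the expression minimized in (2). Lemma 1 and monotonicity give $\Psi(\lambda)\ge c\lambda^{5/3}$ on $[0,1)$, so
$$\varrho(\lambda)\ge c\{t/(n\lambda)+(\lambda/n)^{2/3}\}.$$
Since $\lambda\le\Gamma$, this is at least $cr$. Lemma 1 also gives $\varrho(\lambda_n/(2\Gamma))\le Cr$. This proves part 1 and shows that
$$\varrho(\lambda)\le2\rho_n\quad\Longrightarrow\quad c\lambda_n\le\lambda\le C\lambda_n.\tag{6}$$

In part 2 we have $\lambda_n\to0$. For $\lambda\asymp\lambda_n$ it follows that $\varrho(\lambda)\sim2t/(n\lambda)+\psi L^{2/3}\mathcal I(\lambda/n)^{2/3}$, and minimizing gives the result. In part 3, the integral in (2) is $O(n^{1/3})=o(t)$ as long as $\lambda\max v$ stays away from one.

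For part 4, concatenation of inputs shows that $\operatorname{Cap}$ is concave. It is also nondecreasing, with $0\le\operatorname{Cap}(P)\le P/2$. Conjugate duality gives
$$P/2-\operatorname{Cap}(P)=\sup_{0<a<1}\{aP/2-\Psi(a)\}.$$
This function is convex, unbounded and zero at zero. It equals $t/\bar\nu$ exactly at $P=\inf_a2\{t/\bar\nu+\Psi(a)\}/a=n\rho_n/(v\bar\nu)$. □

### A3. Proof of Theorem 1

The event $N>n-2n_0$ has probability at most $\exp(-cn_0^2/n)$, so we may treat the main sample as a Poisson process. Condition on pilot samples for which Lemma 3 holds. For given $k$ and admissible $\lambda$, put
$$A=n\lambda\sigma_k^2/2,\qquad\Xi=\int\Psi(\lambda v)\,\nu.$$

Convexity of $\Psi$ gives $\varrho(u\lambda)\le\varrho(\lambda)/u$ for $u\le1$. Take a near-minimizer of $\varrho$, multiply it by $1-2/J$, and round down to the grid. By (6), for a large fixed $J$ this produces an admissible $\lambda$ with $\varrho(\lambda)\le(1+\varepsilon/4)\rho_n$. Every active predictor thus has an admissible $\lambda$ with
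$$A\ge(1+\varepsilon/2)(t+\Xi).\tag{7}$$
Since $s=p^{o(1)}$, a union bound reduces the theorem to
$$P\{S_k(\lambda)>(1+\varepsilon/8)t\}\le p^{-1-c}\quad\text{if }A=0,\tag{8}$$
$$P\{S_k(\lambda)\le(1+\varepsilon/8)t\}\le p^{-c}\quad\text{if (7) holds}.\tag{9}$$

**The rescaled process.** Define $\mathsf m$ and $\mathsf v$ by $E\sum\varphi(y_i)\zeta_i=\int\varphi\,\mathsf m$ and $E\sum\varphi(y_i)\zeta_i^2=\int\varphi\,\mathsf v$. Changing variables gives
$$\mathsf m=(1+o(1))\,\gamma\,\frac{m_k-\mu+e_k}{L\hat h},\qquad\mathsf v=(1+o(1))\,\gamma\,\frac{\bar v_k}{v_k}\le(1+o(1))\gamma.$$
On block $b$ let $g_b=(m_k-\mu)/(L\max_b\hat h)$, which is 1-Lipschitz as a function of $y$. In both cases $\gamma\asymp\lambda\asymp\lambda_n$ and $\hat h\le C\sqrt r$. Lemma 3 therefore gives
$$\sum_b\lambda_b\gamma_b\|g_b\|^2=2A+o(A+t),\qquad\sum_b\int_b(\mathsf m-\gamma_bg_b)^2=o(A+t).\tag{10}$$
To justify omitting the incomplete end blocks, note that $m_k-\mu$ is Lipschitz and vanishes somewhere, so $\|m_k-\mu\|_\infty^3\le C\sigma_k^2$. Those blocks thus contribute at most $C\sqrt r\,\sigma_k^{4/3}=o(\sigma_k^2+r)$ to $\sigma_k^2$.

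Statistics from disjoint intervals are independent. A centered compound Poisson variable $Z$ with jumps bounded by $w$ satisfies
$$Ee^{uZ}\le\exp\{\tfrac12u^2e^{|u|w}\operatorname{var}Z\}.\tag{11}$$

**Case I.** Here $\lambda\to0$, there are $O(t/\lambda^2)=O(r^{-1/2})$ blocks, and $|\zeta_i|\le Cr^{3/10}$. Put $x_n=\lambda r^{-3/5}$, so that $x_n\ge ctn^{1/15}$.

Write $K(y,y')=\phi(y)\cdot\phi(y')$ with $\phi$ bounded and finite-dimensional, and let $\theta_b=EZ_b(\phi)$. Then
$$S_k(\lambda)=\Theta+\mathcal L+\frac12\sum_b\Delta_b-\frac V2,$$
where
$$\Theta=\frac12\sum_b|\theta_b|^2,\qquad\mathcal L=\sum_b\theta_b\cdot\{Z_b(\phi)-\theta_b\},\qquad V=\frac12\|K\|^2\sum_b\gamma_b^2=O(t),$$
$$\Delta_b=|Z_b(\phi)-\theta_b|^2-\sum_{y_i\in b}|\phi(y_i)|^2\zeta_i^2.$$

The term $\mathcal L$ has variance $O(\lambda\Theta)$ and jumps $O(\sqrt{\lambda\Theta/x_n})$. By (11), $|\mathcal L|\le C\sqrt{\lambda\Theta t}=o(\Theta+t)$ with probability at least $1-p^{-2}$.

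The variable $\Delta_b$ is a double compensated Poisson integral. The isometry for such integrals [16, Chapter 12] gives $E\Delta_b=0$ and
$$E\Delta_b^2=2\iint K(y,y')^2\,\mathsf v(y)\mathsf v(y')\,dy\,dy'\le(2+o(1))\gamma_b^2\|K\|^2.$$
Apply (11) to each coordinate of $Z_b(\phi)$ and to the diagonal sum. This gives $P(|\Delta_b|>\lambda x)\le Ce^{-cx}$ for $0\le x\le x_n$.

Put $\Delta_b'=\Delta_b1\{|\Delta_b|\le\lambda x_n\}$. With probability at least $1-p^{-2}$, all $\Delta_b'$ equal $\Delta_b$. Moreover $|E\Delta_b'|\le Ce^{-cx_n}$ by the Cauchy–Schwarz inequality, and $E|\Delta_b'|^3e^{|\Delta_b'|}\le C\lambda^3$ by the tail bound. Taylor expansion and independence now give
$$\log E\exp\Big(\frac u2\sum_b\Delta_b'\Big)\le\frac{u^2V}2+o(t),\qquad|u|\le1.\tag{12}$$

If $A=0$, then $\Theta=o(t)$ by (10), and (12) with $u=1$ proves (8).

In general, (10) gives $\Theta=\frac12\sum_b\gamma_b^2\langle g_b,Kg_b\rangle+o(A+t)$. The definition of $\Upsilon$ and Lemma 1 then imply
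$$\Theta-\frac V2\ge A-\frac12\Upsilon(K)\,T\sum_b\gamma_b^2-o(A+t)\ge A-(1+\varepsilon/4)\Xi-o(A+t).$$
Under (7), this exceeds $(1+\varepsilon/4)t$ for large $n$, even after subtracting the bound on $|\mathcal L|$. By (12) with a small negative $u$, we have $P(\frac12\sum_b\Delta_b'<-\varepsilon t/8)\le p^{-c}$. This proves (9).

**Case II.** There are at most $C_1t$ cells, where $C_1\ge1$ depends only on $L,\Gamma,\delta$. Also $a_n|\zeta_i|\le Cr^{1/20}\to0$. Put $C_0=10^4C_1$. We choose $\eta\le1/(8J)$ small, then a large perfect square $T$, and then $H$ from Lemma 2.

Suppose first that $A\le C_0t$. By (10) and Lemma 3(c), there is a sequence $\delta_n\to0$ such that all but $o(t)$ blocks satisfy
$$\int_b\{(\mathsf m-g_b)^2+|\mathsf v-1|\}\le\delta_n.$$
Call these blocks *regular*. On them, the vector $(Z_b(g)-\langle g,g_b\rangle)_{g\in\mathcal F}$ has vanishing mean and jumps, and its covariance tends to the Gram matrix of $\mathcal F$. Expanding its characteristic function shows that it converges in law, uniformly, to $(\int g\,d\mathsf W)_{g\in\mathcal F}$.

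Both $F_b$ and $e^{F_b}$ are bounded Lipschitz functions of $(Z_b(g))_{g\in\mathcal F}$, with constants independent of $\lambda_b$. On regular blocks their expectations therefore differ by $o(1)$ from those of the Gaussian versions under $P_{g_b}$.

*Inactive predictors.* By (11), for $|a|\le a_n$ and large $n$,
$$E\exp\{aZ_j-\tfrac{1+\eta}2a^2\}\le\exp(aEZ_j-\eta a^2/4)\le\exp\{(EZ_j)^2/\eta\}.$$
Since $\sum_{a\in\mathbb Z}e^{-|a|-1}<1$, we get $Ee^{U_b}\le\exp(\eta^{-1}\int_b\mathsf m^2)$. Also $Ee^{F_b}\le3$ on regular blocks, and $Ee^{F_b}\le e^H$ on the others. For each offset, (10) now gives
$$E\exp\sum_b\max(F_b,U_b)\le4^{C_1t/T}e^{o(t)}.$$
For large $T$, Markov's inequality and a union bound over the offsets prove (8).

*Active predictors with $A\le C_0t$.* Each cell lies in an end interval of its block for at most $2\sqrt T$ offsets. Some offset therefore has $\sum_b\|g_b\|_\partial^2\le Ct/\sqrt T$, with $C$ independent of $T$. Fix that offset. Call $b$ *low* if $\|g_b\|^2\le RT$, and *high* otherwise.

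For the low blocks, Lemma 2 and Hoeffding's inequality show that, with probability at least $1-p^{-c}$,
$$\sum_{\rm low}F_b\ge\sum_{\rm low}\frac{\lambda_b}2\|g_b\|^2-\Xi-\Big\{(C_1+1)\eta+\frac{CR}{\eta\sqrt T}+o(1)\Big\}t.\tag{13}$$
Here each irregular block costs $O(1)$, and $T\sum_b\Psi(\lambda_b)\le\Xi+o(t)$ by continuity of $\Psi$.

In a high block, let $\bar g_j$ be the average of $g_b$ on cell $j$, and let $l_j$ be a nearest integer. Then $|l_j|\le2|\bar g_j|\le Ct^{1/3}\le a_n$ and $\int_jg_b^2\le\bar g_j^2+1/12$. It follows that
$$l_j\bar g_j-\frac{1+\eta}2l_j^2-|l_j|-1\ge\Big(\frac12-3\eta\Big)\int_jg_b^2-\frac2\eta.$$
As $R=2/\eta^2$, the sum over the block is at least $(\frac12-4\eta)\|g_b\|^2\ge\frac12\lambda_b\|g_b\|^2$.

The sum of $l_j(Z_j-\bar g_j)$ over all high blocks has mean $o(t)$ by (10), variance $O(t)$ and vanishing jumps. By (11), with probability at least $1-p^{-c}$,
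$$\sum_{\rm high}U_b\ge\sum_{\rm high}\frac{\lambda_b}2\|g_b\|^2-\eta t.\tag{14}$$
Add (13) and (14). For small $\eta$ and then large $T$, (10) gives $S_k(\lambda)\ge A-\Xi-\varepsilon t/4$. Together with (7), this proves (9).

*Active predictors with $A>C_0t$.* Use offset zero and $U_b$ on every block. By (10), $\sum_j\bar g_j^2\ge A$ for large $n$. Define $\vartheta>0$ by $\vartheta^2\sum_j\bar g_j^2=C_1t$, so that $\vartheta\le1/100$. Let $l_j$ be a nearest integer to $\vartheta\bar g_j$. Then $|l_j|\le C\vartheta A^{1/3}\le Ct^{1/3}\le a_n$, and
$$\sum_jl_j^2\le4C_1t,\qquad\sum_jl_j\bar g_j\ge\frac1\vartheta\sum_j\Big(\frac{\vartheta^2\bar g_j^2}2-\frac18\Big)\ge\frac{3C_1t}{8\vartheta}.$$
The penalties in $\sum_bU_b$ total at most $9C_1t$. The sum $\sum_jl_j(Z_j-\bar g_j)$ has mean $o(t/\vartheta)$, variance $O(t)$ and vanishing jumps. By (11), with probability at least $1-p^{-c}$,
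$$S_k(\lambda)\ge C_1t/(4\vartheta)-9C_1t-t>2t.$$
This completes the proof of (9) and of the theorem. □

### A4. Proof of Theorem 2

By passing to subsequences, we may assume that $t/n^{1/3}\to\tau\in[0,\infty]$. For $a>1$ the assertion follows from Theorem 1, returning the empty set if $|\hat{\mathcal D}|>d$. Let $a=1-\varepsilon$.

For a uniformly small function $m$, let $Q_m$ be the law of $(X,Y)$ under which $X$ has density $f$ and
$$P(Y=\pm\sqrt\Gamma\mid X=x)=\frac{v(x)\pm\sqrt\Gamma\,m(x)}{2\Gamma},\qquad P(Y=0\mid X=x)=1-\frac{v(x)}\Gamma.$$
Then $E(Y\mid X)=m(X)$, $E(Y^2\mid X)=v(X)$ and $dQ_m/dQ_0=1+m(X)Y/v(X)$. If $\int mf=0$, the law of $Y$ is the same as under $Q_0$, and (C2) holds.

We will construct a random $L$-Lipschitz function $m$ with $\|m\|_\infty\le o(1)$. Write $\bar m=\int mf$, $\mathbb P_0=Q_0^{\otimes n}$, $\mathbb P_1=EQ_m^{\otimes n}$ and $\Lambda=d\mathbb P_1/d\mathbb P_0$. The construction will satisfy, for some $c>0$,
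$$n\bar m^2=O_P(1),\qquad P\Big\{\int m^2f\ge(1-\tfrac\varepsilon2)\rho_n\Big\}\to1,\qquad\mathbb P_1\{\log\Lambda>(1-c)t\}\to0.\tag{15}$$

**Why (15) suffices.** As $n\rho_n\to\infty$, the variance of $m(X)$ exceeds $a\rho_n$ with probability tending to one. Fix one such realization, centered, and call it $m^0$.

Draw $Y$ from its law under $Q_0$. Given $Y$, draw the predictors independently, so that $(X_k,Y)\sim Q_{m^0}$ for $k<s$ and $(X_k,Y)\sim Q_0$ for $k\ge s$. For any procedure, some $k\ge s$ is retained with probability at most $d/(p-s+1)=p^{-1+o(1)}$.

Let $\varphi$ be the conditional probability of retaining this $k$, given the responses and the $k$th column. Then
$$\mathbb E_1\varphi\le\mathbb P_1\{\log\Lambda>(1-c)t\}+p^{1-c}\,\mathbb E_0\varphi\to0.$$
Now change the law of $(X_k,Y)$ to $Q_{m-\bar m}$, leaving the other conditional laws unchanged. The resulting distribution lies in $\mathcal P_n(a)$ with probability tending to one. Since $\chi^2(Q_{m-\bar m},Q_m)\le C\bar m^2$, the probability of retaining $k$ is
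$$\int\varphi\,dQ_{m-\bar m}^{\otimes n}\le e^{Cn\bar m^2}\Big(\int\varphi\,dQ_m^{\otimes n}\Big)^{1/2}=o_P(1).$$
These bounds are uniform over procedures, so the theorem follows.

**Block construction.** For $\tau<\infty$ we use consecutive intervals $[x_b,x_b+Th_b]$, on which
$$m(x)=Lh_b\,G_b\{(x-x_b)/h_b\}.\tag{16}$$
The $G_b$ are independent symmetric inputs, and $m=0$ on leftover intervals. All $h_b$ will be of a common order $h$, with $cn^{-2/5}\le h\le Cn^{-1/3}$. Then $m$ is $L$-Lipschitz and $E\bar m^2\le Ch^3\le C/n$.

Condition on the block containing each $X_i$. These labels have the same law under $\mathbb P_0$ and $\mathbb P_1$. With probability tending to one, all counts satisfy $N_b=(1+o(1))n\int_bf$. Given the labels, the blocks are independent under both laws, and $\Lambda=\prod_b(1+W_b)$, where $1+W_b$ is the likelihood ratio of block $b$.

**The case $0<\tau<\infty$.** Put $\nu_0=(L^2f/v)^{1/3}$. Then
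$$n^{2/3}\rho_n\to\rho_\infty=\inf_{0<\lambda<1/\max v}\frac2\lambda\Big\{\tau+\int\Psi(\lambda v)\nu_0\Big\}.$$
An *allocation* assigns to each $x$ a symmetric input $G_x$ of length $T_x$, with a law that is constant on each of finitely many intervals. Define
$$\mathsf e=\int v\nu_0\frac{E\|G_x\|^2}{T_x}\,dx,\qquad\mathsf d=\int\nu_0\frac{D(G_x)}{T_x}\,dx.$$
On a fine partition, choose inputs that are nearly optimal in (1) for the smallest value of $\lambda v$ on each interval. Continuity of $\Psi$ then gives
$$\sup\Big(\frac\lambda2\mathsf e-\mathsf d\Big)=\int\Psi(\lambda v)\nu_0,\qquad0<\lambda<1/\max v.\tag{17}$$

Let $\mathsf E(u)=\sup\{\mathsf e:\mathsf d<u\}$ for $u>0$. It is finite by (17). It is concave, because two allocations can be interleaved on fine intervals in any proportion. If $w\ge0$ is a supergradient at $\tau$, every allocation satisfies
$$\mathsf e\le\mathsf E(\tau)+w(\mathsf d-\tau).$$
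Place large tents with random signs near a maximizer of $v$. Since $D(G)\le\frac12E\|G\|^2$, the last inequality forces $w\ge2\max v$. For $\lambda<2/w$, (17) now gives
$$\rho_\infty\le\mathsf E(\tau)+(2/\lambda-w)\tau.$$
Letting $\lambda\uparrow2/w$, we obtain an allocation with $\mathsf d<\tau$ and $\mathsf e>(1-\varepsilon/2)\rho_\infty$.

Use this allocation in (16), with $h_b=1/\nu(x_b)$. The law of large numbers gives $\int m^2f=n^{-2/3}(\mathsf e+o_P(1))$.

In block $b$, let $m_g$ be the function (16) for $G_b=g$, and put $\ell_g=\sum_{X_i\in b}\log\{1+m_g(X_i)Y_i/v(X_i)\}$. This sum has $O(n^{2/3})$ terms, each of size $O(n^{-1/3})$. If the true value of $G_b$ is $g'$, Taylor expansion gives, uniformly in $b$,
$$E\ell_g\to\langle g,g'\rangle-\tfrac12\|g\|^2,\qquad\operatorname{cov}(\ell_g,\ell_{g''})\to\langle g,g''\rangle,\qquad E\ell_g^4\le C.$$
By the central limit theorem, $(\ell_g)_g$ converges to the law of $(\log\Lambda_g)_g$ under $P_{g'}$. The variable $\log(1+W_b)$ is a Lipschitz function of this vector. Under $\mathbb P_1$ it therefore has mean $D(G_b)+o(1)$ and bounded variance. Hence $\log\Lambda=n^{1/3}(\mathsf d+o_P(1))$, and (15) holds.

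**The case $\tau=0$.** Put $\eta=\varepsilon/4$. By Lemma 1 there is a symmetric input for which $\alpha_1=\operatorname{tr}\Sigma_G/T$ and $\alpha_2=\|\Sigma_G\|^2/T$ satisfy
$$\alpha_1\ge(1-\eta)\psi+\alpha_2/2\ge5\{(1-\eta)\psi/3\}^{3/5}(\alpha_2/4)^{2/5}.$$
The second inequality is the weighted arithmetic–geometric mean inequality. In (16) take $h_b=h\,(v^2/f)^{1/3}(x_b)$, where $\frac14n^2L^4\alpha_2\mathcal Ih^5=(1-\eta)t$. By Proposition 1,
$$\int m^2f=(1+o_P(1))\,\alpha_1L^2\mathcal Ih^2\ge(1-\eta-o_P(1))\rho_n.$$

Pairing $G_b$ with $-G_b$ gives
$$1+W_b\ge E_G\prod_{X_i\in b}\{1-m(X_i)^2Y_i^2/v(X_i)^2\}^{1/2}\ge1-Cnh^3=1-o(1).$$
With $m'$ an independent copy of $m$, put $z_b=\int_b(mm'f/v)\big/\int_bf$. By symmetry,
$$\sum_b\mathbb E_0W_b^2=\sum_b\{E(1+z_b)^{N_b}-1\}\le\sum_b\{E\cosh(N_bz_b)-1\}=(2+o(1))(1-\eta)t.$$
By (4), under $\mathbb P_1$ the variable $\log\Lambda$ has conditional mean at most $(1-\eta+o(1))t$ and conditional variance $O(t)$. Chebyshev's inequality gives (15).

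**The case $\tau=\infty$.** Let $m$ be a tent of slope $L$, centered at a maximizer of $v$, minus its mean under $f$. Choose its height so that $\int m^2f=(1-\varepsilon/2)\rho_n$. The height tends to zero, and the squared mean of the tent is negligible relative to its second moment. By Proposition 1,
$$n\int m^2f/v=(2-\varepsilon+o(1))t.$$
Apply (4) to each variable $m(X_i)Y_i/v(X_i)$. Under $\mathbb P_1$, $\log\Lambda$ has mean at most $(1-\varepsilon/2+o(1))t$ and variance $O(t)$. This proves (15) in the last case. □

### A5. Proof of Corollary 1

The proof of Theorem 1 uses $p$ and $s$ only through $p\le e^t$ and $\log s=o(t)$, provided powers of $p$ in the probability bounds are read as powers of $e^t$. We may therefore run the rule with $t=n^{a'}$, where $a<a'<\min(2-5\kappa/2,1-\kappa)$.

Put $l=\log^2n$. Replace each response by a random sign $\tilde Y$ with $E(\tilde Y\mid\boldsymbol X,Y)=[Y/l]_1$. The exponential moment gives $E(Y/l-[Y/l]_1)^2=o(n^{-2})$. For the new responses, $\hat\mu=\mu/l+o(\sqrt r)$ and $\xi^2=1+o(1)$ with probability tending to one. The conclusions of Lemma 3 thus hold with $m_k/l$, $\mu/l$ and $1$ in place of $m_k$, $\mu$ and $v_k$.

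Appendix A3 uses only these conclusions and the Lipschitz bound. It therefore gives exact recovery when $\sigma_k^2/l^2\ge Cr$ for all $k\in\mathcal D$. This holds for large $n$, because $l^2r=o(n^{-\kappa})$. □
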